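# Joint Communication and Parameter Estimation in MIMO Channels: Exact Validity of the Capacity-MSE Formula and Third-Order Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-antenna transmitter sends a codeword to a receiver, while a sensor that knows the codeword estimates a fixed random parameter from the echo. Yılmaz, Lampel, Joudeh and Caire expressed the capacity-MSE function of this open-loop problem through the expected Cramér–Rao bound, under regularity conditions on the model and the prior. We strengthen their theorem in two ways.

First, for any prior density and any almost surely differentiable and injective sensing map, their formula is a strong converse bound. At an active sensing constraint, it is achievable if and only if a single uniform integrability condition holds.

Second, we expand the logarithm of the largest code size at an active constraint. Here the sensing map is either linear, or smooth and identifiable with nonsingular Fisher information on a compact set under the optimal covariances. The normal approximation with third-order term $\frac12\log N$ is accurate to $O(1)$ if and only if the prior has finite Fisher information. A prior with a hard boundary adds an explicit term of order $\sqrt N$, after which the remainder is again $O(1)$ at almost every such MSE level.

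The integrability condition fails in one of the original direction-of-arrival examples. There the MSE decays as $N^{-3/4}$, and we determine the exact trade-off on that scale.

## I. Introduction

In joint communication and sensing (JCAS), one waveform carries data and probes the environment. Angles, delays and channel responses usually change little during a codeword, so it is natural to model them as random but fixed. Their mean square error (MSE) is then expected to decay as $\Delta/N$ in the block-length $N$, and the constant $\Delta$ competes with the communication rate.

Yılmaz, Lampel, Joudeh and Caire [1, Thm. 1] characterized this trade-off for Gaussian multiple-input multiple-output (MIMO) channels. Their formula maximizes the Gaussian mutual information over input covariances whose expected Cramér–Rao bound (ECRB) is at most $\Delta$.

Two questions remain. The proof relies on asymptotic tightness of the ECRB [1, Lemma 2], which requires regularity of the model and vanishing of the prior at its boundary. It is therefore unclear for which models the formula holds. The result is also of first order only, and [1, Sec. VI] asks for second-order coding rates and finer descriptions of the MSE.

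*Goal and considered setting:* We address both questions in the setting of [1]. Transmission is open-loop, the sensor knows the codeword, and the power and MSE constraints apply to every codeword. The sensing criterion is the true Bayesian MSE.

*Overview and contribution:* Theorem 1 assumes only a prior density and an almost surely differentiable and injective sensing map, and excludes degenerate cases. It gives a strong converse. It also identifies one condition that makes the formula achievable, and that is necessary whenever the sensing constraint is active.

Theorem 2 concerns the largest code size $M^\star$ at error probability $\varepsilon$ and MSE $\Delta/N$. It applies at active constraints, to linear models and to smooth compact models that are identifiable and nonsingular under the optimal covariances. Writing

$$
\log M^\star=N\bar C(\Delta)+\sqrt{NV^\star}\,\Phi^{-1}(\varepsilon)+\tfrac12\log N+\Gamma_N,
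$$

where $\bar C$ is the formula of [1] and $V^\star$ is an explicit dispersion, we prove that $\Gamma_N$ is bounded if the prior has finite Fisher information and tends to $+\infty$ otherwise. For priors with a hard boundary, such as a uniform prior on a box or a ball, we compute the coefficient of $\sqrt N$ in $\Gamma_N$. This determines $M^\star$ up to a constant factor at almost every such $\Delta$.

The condition in Theorem 1 can fail in ordinary models. In the direction-of-arrival (DoA) example with a tapered uniform prior in [1, Sec. V-A], the ECRB is finite, yet no finite $\Delta$ is achievable. Section V gives the correct trade-off.

*Related work:* The fixed-parameter formulation originates in the detection problem of Joudeh and Willems [2]. Seo [3] obtained the first-order rate-MSE trade-off for discrete channels, and [4, App. A] treats a quantum version. Nikbakht *et al.* [5] derive second-order rates for discrete memoryless channels with state estimation.

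When the parameter is redrawn in every coherence block, Xiong *et al.* [6] study a rate-CRB region and use the semi-unitary waveforms that we also employ. Khan [7] recently expanded that region to second order in the coherence length. His result concerns coding over many blocks, vanishing error probability and a CRB cost, so it does not determine $M^\star$.

On the estimation side, Aharon and Tabrikian [8] study tightness of the ECRB under regularity conditions. For a scalar observed directly in Gaussian noise, Wu and Verdú [9] obtain the leading term of the minimum MSE (MMSE) for any density and relate the next term to Fisher information. Butler and Levit [10] expand the Bayes risk for smooth priors on manifolds. Brosse and Dalalyan [11] study boundary layers of Gaussian-smoothed measures. Our first-order lemmas use the classical localization and one-step methods of Hájek and Le Cam [12].

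Our coding arguments build on Polyanskiy, Poor and Verdú [13]. The achievability proof follows the plan of Tan and Tomamichel [14], with an anti-concentration bound that allows the whole covariance matrix to be fixed. The converse for $k$ parallel channels quoted in [14] has third-order term $\frac{k+1}{2}\log N$, which is too large for our purpose. We instead use a weighted mixture of output distributions, an idea from [15].

*Notation:* Logarithms are natural. The Euclidean and Frobenius norms are $|\cdot|$ and $\|\cdot\|$, and $\|x\|_2=(\mathbb E|x|^2)^{1/2}$ for a random vector $x$. The standard normal density and distribution function are $\phi$ and $\Phi$. We write $S^+$ for the pseudoinverse and $x_+=\max(x,0)$. Positive constants $c,C$ may change between occurrences.

## II. Problem Setting

### A. Signal model

The transmitter, user and sensor have $M$, $L$ and $T$ antennas. A codeword $X\in\mathbb C^{M\times N}$ with $\|X\|^2\le NP$ produces

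$$
Y=HX+\Omega,\qquad Z=G(\theta)X+\Upsilon
$$

at the user and the sensor. The noise entries are independent $\mathcal{CN}(0,1)$; other variances can be absorbed into $H$ and $G$. The matrix $H\neq0$ is fixed and known.

The parameter $\theta\in\mathbb R^K$ has density $f$ with support $\Theta$. The measurable map $G:\mathbb R^K\to\mathbb C^{T\times M}$ is differentiable and injective on a set of prior probability one.

### B. Encoding, decoding, and estimation

A scheme consists of codewords $X(1),\dots,X(M_N)$, a decoder $\hat m(Y)$ and an estimator $\hat\theta(Z,X)$. Its error probability and sensing risk are

$$
\varepsilon_N=\max_m\mathbb P[\hat m\ne m\mid X(m)],\qquad
\xi_N=\max_m\mathbb E\big[|\hat\theta-\theta|^2\mid X(m)\big].
$$

We call $XX^{\mathsf H}/N$ the covariance of the codeword $X$.

### C. Asymptotic rate-MSE trade-off

**Definition 1.** For $\varepsilon\in[0,1)$, let $C_\varepsilon(\Delta)$ be the supremum of $\liminf\frac1N\log M_N$ over sequences of schemes with $\limsup\varepsilon_N\le\varepsilon$ and $\limsup N\xi_N\le\Delta$. For $\varepsilon\in(0,1)$, let $M^\star(N,\varepsilon,\Delta)$ be the largest $M_N$ for which some scheme has $\varepsilon_N\le\varepsilon$ and $N\xi_N\le\Delta$.

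Suprema over empty sets are $-\infty$. The capacity-MSE function of [1] is $C_0$.

## III. Main Results

### A. Preliminaries

Let $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le P\}$, and put

$$
B(Q)=HQH^{\mathsf H},\qquad R(Q)=\log\det(I+B(Q)),\qquad V(Q)=\operatorname{tr}\big(I-(I+B(Q))^{-2}\big).
$$

The Fisher information matrix and the ECRB are

$$
[J(\theta|Q)]_{ij}=2\operatorname{Re}\operatorname{tr}\big(\partial_jG(\theta)\,Q\,\partial_iG(\theta)^{\mathsf H}\big),\qquad
d(Q)=\mathbb E\operatorname{tr}J(\theta|Q)^{-1},
$$

with $\operatorname{tr}J^{-1}=\infty$ for singular $J$. The function $d$ is convex and non-increasing [1, Lemma 1]. It is homogeneous of degree $-1$, and lower semicontinuous by Fatou's lemma.

We assume $d(I)<\infty$, so that $d$ is finite on all positive definite matrices. Otherwise $d\equiv\infty$, and Lemma 1 below shows that no finite $\Delta$ is achievable. The formula of [1] is

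$$
\bar C(\Delta)=\max\{R(Q):Q\in\mathcal Q,\ d(Q)\le\Delta\}. \tag{1}
$$

It is concave and non-decreasing for $\Delta\ge\Delta_{\min}=\min_{\mathcal Q}d$, with supremum $\max_{\mathcal Q}R$.

We call $\Delta$ *active* if $\Delta>\Delta_{\min}$ and $\bar C(\Delta)<\max_{\mathcal Q}R$. At an active $\Delta$, concavity shows that the right derivative $\lambda$ of $\bar C$ lies in $(0,\infty)$. Hence every element of the compact set $\mathcal Q^\star$ of maximizers in (1) has $d(Q)=\Delta$.

**Condition (UI).** There are possibly randomized estimators $\check\theta_N$, based on $\sqrt N\,G(\theta)$ observed in i.i.d. $\mathcal{CN}(0,1)$ noise, whose scaled errors $e_N=\sqrt N(\check\theta_N-\theta)$ satisfy

$$
\lim_{A\to\infty}\limsup_{N\to\infty}\mathbb E\big[|e_N|^2\,\mathbf 1\{|e_N|>A\}\big]=0.
$$

The remaining definitions are needed only for Theorem 2.

**Definition 2.** An active $\Delta$ is *regular* if either of the following holds.

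1. The map $G$ is linear.
2. The set $\Theta$ is compact and $G$ is $C^\infty$ near $\Theta$. For each $Q\in\mathcal Q^\star$, the map $\theta\mapsto G(\theta)Q^{1/2}$ is injective on $\Theta$, and $J(\theta|Q)\succ0$ on $\Theta$.

The optimal covariance may be singular and need not be unique.

**Definition 3.** The prior has *finite Fisher information* if $f$ has a weak gradient on $\mathbb R^K$ with $\int|\nabla f|^2/f<\infty$. It has a *hard boundary* if $\sqrt f$ is Lipschitz on $\Theta$ and $\Theta=\bigcap_i\{h_i\ge0\}$ is compact. Here the $h_i$ are finitely many smooth functions, and those vanishing at any given point of $\Theta$ have linearly independent gradients there.

For a prior with a hard boundary, let $n$ be the unit normal of $\partial\Theta$ and define

$$
b(Q)=\kappa\int_{\partial\Theta}f(\theta)\,\frac{n^{\mathsf T}J(\theta|Q)^{-2}n}{\sqrt{n^{\mathsf T}J(\theta|Q)^{-1}n}}\,d\mathcal H^{K-1}(\theta),\qquad
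\kappa=\int_{\mathbb R}\frac{\phi(t)^2}{\Phi(t)}\,dt\approx0.903. \tag{2}
$$

Here $\mathcal H^{K-1}$ is surface measure, or counting measure when $K=1$.

### B. Results and insights

**Theorem 1.** *Under the standing assumptions, the following hold.*

*(a) $C_\varepsilon(\Delta)\le\bar C(\Delta)$ for all $\Delta$ and all $\varepsilon\in[0,1)$.*

*(b) If (UI) holds, then $C_\varepsilon(\Delta)=\bar C(\Delta)$ for all $\Delta$ and all $\varepsilon\in[0,1)$.*

*(c) If $C_\varepsilon(\Delta)=\bar C(\Delta)$ for one active $\Delta$ and one $\varepsilon\in[0,1)$, then (UI) holds.*

**Theorem 2.** *Let $\Delta$ be active and regular, and let $\varepsilon\in(0,1)$. Then $V$ takes a single value $V^\star$ on $\mathcal Q^\star$. Define $\Gamma_N$ by*

$$
\log M^\star(N,\varepsilon,\Delta)=N\bar C(\Delta)+\sqrt{NV^\star}\,\Phi^{-1}(\varepsilon)+\tfrac12\log N+\Gamma_N. \tag{3}
$$

*(a) If the prior has finite Fisher information, then $\Gamma_N=O(1)$.*

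*(b) If it does not, then $\Gamma_N\to+\infty$.*

*(c) If the prior has a hard boundary, then $b$ takes a single value $b^\star$ on $\mathcal Q^\star$, and*

$$
\Gamma_N=\lambda b^\star\sqrt N+o(\sqrt N).
$$

*The remainder is $O(1)$ whenever $\bar C(\Delta+t)=\bar C(\Delta)+\lambda t+O(t^2)$ as $t\downarrow0$. This last property holds for Lebesgue-almost every $\Delta>\Delta_{\min}$.*

Both theorems are proved in Section IV. They also hold for the average decoding error probability, with the sensing risk still maximal over messages.

*1) Range of validity:* By Lemma 3, the conclusion of [1, Lemma 2] at a single covariance with finite ECRB already implies (UI). Theorem 1 therefore contains [1, Thm. 1]. It also shows that (1) is correct either at all active points or at none, and that which case occurs does not depend on $H$, $P$ or $\varepsilon$.

*2) Checking the condition:* Suppose that, for some set $\Theta_0$ of prior probability one and some function $\mu$ with $\mathbb E\mu(\theta)^2<\infty$,

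$$
|\theta-\theta'|\le\mu(\theta)\,\|G(\theta)-G(\theta')\|\qquad(\theta,\theta'\in\Theta_0). \tag{4}
$$

Choose $\check\theta_N\in\Theta_0$ so that $\sqrt N G(\check\theta_N)$ is closest to the observation, up to an additive error of one. The triangle inequality gives $|e_N|\le\mu(\theta)(2\|\Upsilon'\|+1)$, where $\Upsilon'$ is the $T\times M$ noise. Thus (UI) holds. In particular, (1) is correct for *every* prior density when $G$ has a Lipschitz inverse on $\Theta$.

*3) Boundary gain:* Near the edge of $\Theta$, the sensor can rule out parameter values on one side. This lowers the scaled MSE by about $b^\star/\sqrt N$, and the transmitter converts the saving into rate at the slope $\lambda$. The second-order coefficient is thus $\lambda b^\star+\sqrt{V^\star}\Phi^{-1}(\varepsilon)$. It can be positive even for small $\varepsilon$, as Section V-B shows.

## IV. Proof of Theorems 1 and 2

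### A. Bayesian MMSE estimation and ECRB

Put $\sigma=N^{-1/2}$ and let $N\ge M$. A codeword with covariance $Q$ can be written as $(NQ)^{1/2}U$ with $UU^{\mathsf H}=I$, and $ZU^{\mathsf H}$ is then sufficient for $\theta$. In real coordinates, the sensor observes

$$
z=s(\theta)+\sigma w,\qquad w\sim\mathcal N(0,I_{2TM}), \tag{5}
$$

where $s=s_Q$ lists the real and imaginary parts of $\sqrt2\,G(\theta)Q^{1/2}$. Its Jacobian $S(\theta)$ satisfies $S^{\mathsf T}S=J(\theta|Q)$.

Let $D_N(Q)$ be $N$ times the MMSE in (5). A codeword can meet the sensing constraint exactly when its covariance satisfies $D_N(Q)\le\Delta$.

If $N'Q'\preceq NQ$, then $(N'Q')^{1/2}$ equals $(NQ)^{1/2}$ times a contraction. The observation for $(N',Q')$ can therefore be *simulated* from the one for $(N,Q)$, by applying this contraction and adding noise.

The next three lemmas are proved in Appendix A.

**Lemma 1.** *Let $Q_N\to Q$ along a sequence of block-lengths. Any estimators based on (5) with covariance $Q_N$ satisfy*

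$$
\lim_{A\to\infty}\liminf_N\mathbb E\min\{N|\hat\theta-\theta|^2,A\}\ge d(Q).
$$

*In particular, $\liminf D_N(Q_N)\ge d(Q)$.*

**Lemma 2.** *If (UI) holds and $Q\succ0$, then $D_N(Q)\to d(Q)$.*

**Lemma 3.** *Suppose that $Q_N\in\mathcal Q$, that $\limsup D_N(Q_N)\le\Delta<\infty$, and that every limit point $Q$ of $(Q_N)$ has $d(Q)\ge\Delta$. Then (UI) holds.*

Theorem 2 needs the following finer estimate, proved in Appendix B.

**Lemma 4.** *Let $\Delta$ be regular. There is a compact neighborhood $\mathcal U$ of $\mathcal Q^\star$ in $\mathcal Q$ on which $J(\theta|Q)\succeq cI$ for $\theta\in\Theta$, and on which the following hold uniformly.*

*(a) If the prior has finite Fisher information, then $D_N(Q)=d(Q)+O(\sigma^2)$.*

*(b) If it does not, then $N(d(Q)-D_N(Q))\to+\infty$.*

*(c) If the prior has a hard boundary, then $D_N(Q)=d(Q)-\sigma b(Q)+O(\sigma^2)$.*

We also need stability of the optimization (1). Fix a regular $\Delta$ and $Q^\star\in\mathcal Q^\star$, and set

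$$
\rho(Q)^2=\|B(Q)-B(Q^\star)\|^2+\sup_{\theta\in\Theta}\|J(\theta|Q)-J(\theta|Q^\star)\|^2.
$$

**Lemma 5.** *There is $c>0$ such that every $Q\in\mathcal Q$ with $d(Q)<\infty$ satisfies*

$$
R(Q)\le\bar C(\Delta)+\lambda(d(Q)-\Delta)-c\rho(Q)^2. \tag{6}
$$

*Proof.* Let $\mathcal L(Q)=\bar C(\Delta)+\lambda(d(Q)-\Delta)-R(Q)$. Since $R(Q)\le\bar C(d(Q))$, concavity gives $\mathcal L\ge0$. Also $\mathcal L(Q^\star)=0$.

The functions $-\log\det(I+B)$ and $\operatorname{tr}J^{-1}$ are strongly convex on bounded convex sets of matrices $B\succeq0$ and $J\succ0$. Since $J$ is bounded on $\Theta\times\mathcal Q$ and $\lambda>0$,

$$
\begin{aligned}
\mathcal L(Q)&\ge\mathcal L(Q)+\mathcal L(Q^\star)-2\mathcal L\big(\tfrac{Q+Q^\star}2\big)\\
&\ge c\|B(Q)-B(Q^\star)\|^2+c\,\mathbb E\|J(\theta|Q)-J(\theta|Q^\star)\|^2.
\end{aligned}
$$

The functions $J(\cdot|Q)$ span a finite-dimensional space of bounded continuous functions on the support $\Theta$. On this space the $L^2(f)$ norm and the supremum norm are equivalent. ∎

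Thus $\rho=0$ on $\mathcal Q^\star$, so $V^\star$ and $b^\star$ are well defined. Moreover $\bar C(\Delta)>\bar C(\Delta_{\min})\ge0$, so $B(Q^\star)\ne0$ and $V^\star>0$. On $\mathcal U$ we have

$$
\sqrt{V(Q)}=\sqrt{V^\star}+O(\rho(Q)),\qquad b(Q)=b^\star+O(\rho(Q)). \tag{7}
$$

Below, parts (a) and (c) of Theorem 2 are treated together by setting $b\equiv0$ in part (a).

### B. Achievability

*1) Codebook constraint:* We use codebooks of exactly constant covariance, for which $N\xi_N=D_N(Q)$. Appendix C proves the following.

**Lemma 6.** *Fix $\varepsilon\in(0,1)$ and $c>0$. For all large $N$, uniformly over $Q\in\mathcal Q$ with $R(Q)\ge c$, there is a code with maximal error probability at most $\varepsilon$, all of whose codewords have covariance $Q$, and with*

$$
\log M_N\ge NR(Q)+\sqrt{NV(Q)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log N-O(1).
$$

*2) Theorem 1(b):* Let $\Delta\ge\Delta_{\min}$, let $Q^\star$ attain (1), and put $Q=(1-\alpha)Q^\star+\alpha(P/M)I$ with $0<\alpha<1$. By Lemma 2,

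$$
D_N(Q)\to d(Q)\le\Delta/(1-\alpha).
$$

Lemma 6 gives rate $R(Q)$ at any fixed positive error probability. Letting $\alpha$ and the error probability tend to zero sufficiently slowly yields $C_0(\Delta)\ge\bar C(\Delta)$. Together with part (a), proved below, this gives (b).

*3) Theorem 2(a) and (c):* For $t\ge0$, let $Q_t$ attain $\bar C(\Delta+t)$, and put

$$
\eta(t)=\bar C(\Delta)+\lambda t-\bar C(\Delta+t).
$$

Then $0\le\eta(t)=o(t)$, and (6) gives $\rho(Q_t)^2=O(\eta(t))$. By lower semicontinuity of $d$, all limit points of $Q_t$ as $t\to0$ lie in $\mathcal Q^\star$.

Take $t=\sigma b^\star$ and write $\eta=\eta(t)$. Let $Q_{\min}\in\mathcal Q$ attain $\Delta_{\min}$, and set

$$
Q=(1-\alpha)Q_t+\alpha Q_{\min},\qquad\alpha=A(\sigma^2+\eta),
$$

where $A$ is a constant. For large $N$ we have $Q\in\mathcal U$ and $\rho(Q)=O(\sqrt\eta+\alpha)$. Convexity gives $d(Q)\le\Delta+t-\alpha(\Delta-\Delta_{\min})$. By Lemma 4, (7) and the inequality $\sigma\sqrt\eta\le\sigma^2+\eta$,

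$$
D_N(Q)\le\Delta-\alpha(\Delta-\Delta_{\min})+C(\sigma^2+\eta+\sigma\alpha).
$$

This is at most $\Delta$ once $A$ and then $N$ are large. Concavity of $R$ gives

$$
R(Q)\ge(1-\alpha)\bar C(\Delta+t)=\bar C(\Delta)+\lambda\sigma b^\star-O(\sigma^2+\eta).
$$

Since $\sqrt N\rho(Q)=O(1+N\eta)$, Lemma 6 and (7) yield

$$
\Gamma_N\ge\lambda b^\star\sqrt N-O\big(1+N\eta(\sigma b^\star)\big). \tag{8}
$$

The last term is always $o(\sqrt N)$. It is $O(1)$ if $b^\star=0$ or if $\eta(t)=O(t^2)$. The latter holds for almost every $\Delta$, because a concave function is twice differentiable almost everywhere.

*4) Theorem 2(b):* Fix $A>0$ and take $Q=Q_{A/N}$. Lemma 4(b) gives $D_N(Q)\le\Delta$ for large $N$. Also

$$
NR(Q)=N\bar C(\Delta)+\lambda A-o(1),\qquad\sqrt N\rho(Q)=o(1).
$$

Lemma 6 gives $\liminf\Gamma_N\ge\lambda A-C$, with $C$ independent of $A$. Now let $A\to\infty$.

### C. Converse

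The coding converse is also proved in Appendix C.

**Lemma 7.** *Fix $\varepsilon\in(0,1)$. A code with codeword covariances $Q(m)\in\mathcal Q$ and average error probability at most $\varepsilon$ satisfies*

$$
\log M_N\le N\max_mR(Q(m))+O(\sqrt N). \tag{9}
$$

*Suppose further that $R(Q(m))\le R_N-c\|B(Q(m))-B(Q^\star)\|^2$ for every $m$, where $R_N$ is a number, $c>0$ is fixed, and $Q^\star\in\mathcal Q$ is fixed with $B(Q^\star)\ne0$. Then*

$$
\log M_N\le NR_N+\sqrt{NV(Q^\star)}\,\Phi^{-1}(\varepsilon)+\tfrac12\log N+O(1). \tag{10}
$$

*1) Theorem 1(a):* Take a sequence of schemes as in Definition 1, and let $Q_N$ maximize $R$ among the codeword covariances of the $N$-th scheme. Then $\limsup D_N(Q_N)\le\Delta$. By Lemma 1, every limit point of $(Q_N)$ is feasible in (1). The claim follows from (9).

*2) Theorem 1(c):* A diagonal argument shows that the supremum in Definition 1 is attained. For a sequence attaining it, (9) gives $\liminf R(Q_N)\ge\bar C(\Delta)$. Every limit point therefore lies in $\mathcal Q^\star$ and has $d(Q)=\Delta$. Lemma 3 gives (UI).

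*3) Theorem 2(a) and (c):* Let $Q\in\mathcal Q$ satisfy $D_N(Q)\le\Delta$. If $Q\in\mathcal U$, then Lemma 4 and (7) give

$$
d(Q)-\Delta\le\sigma b^\star+O(\sigma\rho(Q)+\sigma^2).
$$

Substituting in (6) and completing the square, we obtain

$$
R(Q)\le\bar C(\Delta)+\lambda\sigma b^\star+C\sigma^2-c\|B(Q)-B(Q^\star)\|^2. \tag{11}
$$

If $Q\notin\mathcal U$, then $R(Q)\le\bar C(\Delta)-c'$ for a fixed $c'>0$ and all large $N$. Otherwise, by Lemma 1, a sequence of such covariances would have a limit point in $\mathcal Q^\star$, although $\mathcal U$ is a neighborhood of $\mathcal Q^\star$. Since $B$ is bounded on $\mathcal Q$, (11) holds in this case too after decreasing $c$.

Now (10) gives $\Gamma_N\le\lambda b^\star\sqrt N+O(1)$. Together with (8), this completes the proofs. ∎

## V. Case Studies

### A. JCAS with DoA Estimation

Consider the half-wavelength arrays of [1, Sec. V-A], with $T\ge2$:

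$$
[G(\theta)]_{kl}=e^{\mathrm i\pi(k-l)\sin\theta},\qquad|\theta|<\pi/2.
$$

Suppose that $f$ is bounded and that, for some $c_0>0$ and $a>1$,

$$
f\big(\pm(\tfrac\pi2-t)\big)\sim c_0t^a\qquad(t\downarrow0). \tag{12}
$$

The map $G$ is smooth and injective on the open interval. Since $J(\theta|I)$ is a positive multiple of $\cos^2\theta$, we have $d(I)<\infty$. All standing assumptions therefore hold.

However, the two endfire directions give the same matrix: $G(\pi/2)=G(-\pi/2)$. This familiar ambiguity causes rare errors of size close to $\pi$, which the ECRB does not register.

Let $\dot G$ be the derivative of $G$ with respect to $\sin\theta$ at endfire. Define

$$
j(Q)=2\operatorname{tr}(\dot GQ\dot G^{\mathsf H}),\qquad p=\frac{a+1}4,
$$

$$
\psi(y)=\int_0^\infty h^{(a-1)/2}\phi(y-h)\,dh,\qquad
c_a=\pi^2c_0\,2^{(a-1)/2}\int_{\mathbb R}\frac{\psi(y)\psi(-y)}{\psi(y)+\psi(-y)}\,dy.
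$$

**Proposition 1.** *Under (12), Condition (UI) holds if and only if $a>3$. If $1<a<3$, then $N\xi_N\to\infty$ for every sequence of schemes. In that case, when $N\xi_N$ is replaced by $N^p\xi_N$ in Definition 1, the capacity-MSE function for every $\Delta>0$ and $\varepsilon\in[0,1)$ is*

$$
\max\big\{R(Q):Q\in\mathcal Q,\ j(Q)\ge(c_a/\Delta)^{1/p}\big\}. \tag{13}
$$

The proof is in Appendix D.

*Tapered uniform prior:* The raised-cosine prior of [1] extends to $\pm\pi/2$ and vanishes quadratically there, so $a=2$. The best MSE has order $N^{-3/4}$. The conclusion of [1, Lemma 2] thus fails for this prior, and the curve obtained from (1) is not achievable. The asymptotic trade-off is (13) with $p=3/4$, and its sensing constraint involves only the endfire direction.

*Beta prior:* The other prior in [1] is $O(t^{4.5})$ at both ends. The proof of (UI) in Appendix D uses only an upper bound $O(t^a)$ with $a>3$, so (1) is correct for that example.

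### B. JCAS with OFDM

In [1, Sec. V-B], $H$ is diagonal and $G(\theta)=\operatorname{diag}(\mathcal F\theta)$, where $\mathcal F$ is the unitary Fourier matrix and $\theta\in\mathbb C^M\cong\mathbb R^{2M}$. The map is linear and injective. Hence (1) holds for every prior density, and every active $\Delta$ is regular.

The ECRB is $\sum_k1/Q_{kk}$. By Hadamard's inequality there is a diagonal maximizer, whose entries we denote by $p_k$. Then

$$
V^\star=\sum_k\Big(1-\big(1+p_k|H_{kk}|^2\big)^{-2}\Big).
$$

The quantities $\bar C$, $\lambda$ and $V^\star$ do not depend on the prior. For a nondegenerate Gaussian prior, (3) holds with $\Gamma_N=O(1)$.

Suppose instead that the real and imaginary parts of $\mathcal F\theta$ are independent and uniform on intervals of length $\ell$. Each subcarrier contributes four faces to (2), and each of these contributes $\kappa\ell^{-1}(2p_k)^{-3/2}$. The coefficient of $\sqrt N$ in $\log M^\star$ is therefore

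$$
\frac{\sqrt2\,\kappa\lambda}{\ell}\sum_kp_k^{-3/2}+\sqrt{V^\star}\,\Phi^{-1}(\varepsilon).
$$

For any fixed $\varepsilon$, this is positive when $\ell$ is small enough. The best rate then approaches $\bar C(\Delta)$ from above.

## VI. Conclusion

At active sensing constraints, the capacity-MSE formula of [1] holds exactly when (UI) holds, and it is always a strong converse bound. At regular points, finite prior Fisher information is exactly the condition for the third-order normal approximation to be accurate to a constant. A hard boundary contributes an explicit second-order gain.

Theorem 2 does not cover the endpoint $\Delta_{\min}$, where the slope of $\bar C$ can be infinite. It also does not cover optimal covariances under which the parameter is not identifiable. The refined asymptotics in these two cases are left open.

## Appendix A: First-Order Estimation Bounds

### A. Proof of Lemma 1

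Let $\ell(x)=\min\{|x|^2,A\}$, and let $r_N(\theta)\in[0,A]$ be the expectation of $\ell(\sqrt N(\hat\theta-\theta))$ at the parameter value $\theta$. Take $h\sim\mathcal N(0,\tau I_K)$. Translation is continuous in $L^1$, so

$$
\int f(\theta)r_N(\theta)\,d\theta=\int f(\theta)\,\mathbb E_h r_N(\theta+\sigma h)\,d\theta+o(1).
$$

Fix a point $\theta$ at which $G$ is differentiable. Under the parameter $\theta+\sigma h$, the vector $(z-s_{Q_N}(\theta))/\sigma$ is Gaussian with identity covariance. Its mean converges to $S(\theta)h$, where $S$ is the Jacobian of $s_Q$. By dominated convergence, its joint law with $h$ converges in total variation to that of the linear model $S(\theta)h+w$.

In the linear model, the posterior of $h$ is Gaussian with covariance $(J+I/\tau)^{-1}$, where $J=J(\theta|Q)$. By Anderson's lemma [12, Lemma 8.5], shifting a centered Gaussian vector cannot decrease the expectation of $\ell$. Since $\sqrt N(\hat\theta-\theta)$ is an estimator of $h$ and $\ell$ is bounded,

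$$
\liminf_N\mathbb E_hr_N(\theta+\sigma h)\ge\mathbb E\,\ell\big((J+I/\tau)^{-1/2}g\big),\qquad g\sim\mathcal N(0,I_K).
$$

Apply Fatou's lemma in $\theta$. Then let $A\to\infty$ and $\tau\to\infty$, using monotone convergence. ∎

### B. Proof of Lemma 2

By Lemma 1, only the upper bound is needed. Since $d(Q)<\infty$, the Jacobian $S$ has full column rank almost surely. Fix $\eta>0$. Lusin's theorem gives a compact set $E$ of probability at least $1-\eta$ on which $s$ is injective and differentiable, and on which $S$ is continuous and has full column rank.

Let $\bar\theta$ be a measurable minimizer of $|z-s(\cdot)|$ over $E$, and put

$$
\tilde\theta=\bar\theta+S(\bar\theta)^+(z-s(\bar\theta)).
$$

Fix $\theta\in E$ and $w$. Then $|s(\bar\theta)-s(\theta)|\le2\sigma|w|$, so $\bar\theta\to\theta$ by compactness and injectivity. Differentiability and full rank at $\theta$ give $\bar\theta-\theta=O(\sigma)$. Continuity of $S$ on $E$ then gives $(\tilde\theta-\theta)/\sigma\to S(\theta)^+w$. The second moment of this limit, given $\theta$, is $\operatorname{tr}J^{-1}$.

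Since $Q\succ0$, the observation in (UI) can be simulated at a block-length proportional to $N$. This gives an estimator $\check\theta$ whose scaled error $e_N$ has the property in (UI). Let $\hat\theta$ be the projection of $\tilde\theta$ onto the ball with center $\check\theta$ and radius $\sigma A$.

If $|e_N|\le A$, the ball contains $\theta$, so $|\hat\theta-\theta|\le\min\{|\tilde\theta-\theta|,2\sigma A\}$. Otherwise $|\hat\theta-\theta|\le2\sigma|e_N|$. Randomization cannot improve on the MMSE, so bounded convergence gives

$$
\limsup D_N(Q)\le d(Q)+4A^2\eta+4\limsup\mathbb E\big[|e_N|^2\mathbf 1\{|e_N|>A\}\big].
$$

Let $\eta\to0$ and then $A\to\infty$. ∎

### C. Proof of Lemma 3

Let $W_N=N|\hat\theta-\theta|^2$ for the MMSE estimator with covariance $Q_N$. We claim that

$$
\lim_{A\to\infty}\limsup_N\mathbb E(W_N-A)_+=0.
$$

If not, there are $\eta>0$ and a subsequence along which $Q_N\to Q$ and $\mathbb E(W_N-A_N)_+\ge\eta$, with $A_N\to\infty$. Along it, for every fixed $A$,

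$$
\Delta\ge\eta+\liminf\mathbb E\min\{W_N,A\}.
$$

Lemma 1 gives $\Delta\ge\eta+d(Q)\ge\eta+\Delta$, a contradiction.

Now $x\mathbf 1\{x>2A\}\le2(x-A)_+$. Also $Q_N\preceq PI$, so the observation in (UI) at block-length $N'$ can simulate the present one at $N=\lfloor N'/P\rfloor$. These two facts give (UI). ∎

## Appendix B: Proof of Lemma 4

### A. A smooth inverse

We first construct $\mathcal U$ and maps $\Psi=\Psi_Q:\mathbb R^{2TM}\to\mathbb R^K$ such that

$$
\Psi(s(\theta))=\theta,\qquad D\Psi(s(\theta))=S(\theta)^+\qquad(\theta\in\Theta), \tag{14}
$$

with derivatives of orders one to three bounded uniformly over $Q\in\mathcal U$. If $G$ is linear, take a compact neighborhood $\mathcal U$ on which $J\succ0$ and put $\Psi(z)=S^+z$.

Otherwise, modify $G$ away from $\Theta$ so that it is smooth and compactly supported. Consider the map $(\theta,E)\mapsto(G(\theta)E,E)$, with $E$ Hermitian. It is injective on the compact set $\Theta\times\{Q^{1/2}:Q\in\mathcal Q^\star\}$ and has injective derivative there. It therefore embeds an open neighborhood of that set. Choose compact neighborhoods $\Theta'$ of $\Theta$ and $\mathcal U$ of $\mathcal Q^\star$ such that $\Theta'\times\{Q^{1/2}:Q\in\mathcal U\}$ lies in this neighborhood.

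Extending smooth functions off the embedded manifold gives $\Psi_0,\Psi_1$ with $\Psi_0(s(\theta))=\theta$ and $\Psi_1(s(\theta))=S(\theta)^+$ on $\Theta'$. Their supports and derivatives are bounded uniformly over $\mathcal U$. The map

$$
\Psi(z)=\Psi_0(z)+\Psi_1(z)\big(z-s(\Psi_0(z))\big)
$$

satisfies (14), because $D\Psi_0+S^+(I-S\,D\Psi_0)=S^+$. All estimates below are uniform over $\mathcal U$.

Put $e=\Psi(z)-\theta$ and $u=S^+w=J^{-1}S^{\mathsf T}w$. Taylor's formula gives

$$
e=\sigma u+O(\sigma^2|w|^2),\qquad\mathbb E|e|^2=\sigma^2d(Q)+O(\sigma^4). \tag{15}
$$

For the second identity, expand $e$ to second order with a cubic remainder. The term of order $\sigma^3$ in $|e|^2$ is odd in $w$ and has mean zero.

The MMSE equals $\mathbb E|e|^2-\|\mathbb E[e|z]\|_2^2$. Hence

$$
N(d(Q)-D_N(Q))=\big(\sigma^{-1}\|\mathbb E[u|z]\|_2+O(1)\big)^2+O(1). \tag{16}
$$

### B. Parts (a) and (b)

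The gradient of the log-likelihood in $\theta$ is $S^{\mathsf T}w/\sigma$. Let $F(\theta,z)$ be a $K\times K$ matrix field, and take its divergence row by row in $\theta$. When there is no boundary term, integration by parts against the posterior gives

$$
\mathbb E\big[FS^{\mathsf T}w+\sigma\operatorname{div}F\mid z\big]=-\sigma\,\mathbb E\big[F\,\nabla f/f\mid z\big]. \tag{17}
$$

For (a), finite Fisher information implies $f\in W^{1,1}(\mathbb R^K)$. Take $F=J^{-1}$, smoothly cut off away from $\Theta$ in the compact case. Then (17) gives $\|\mathbb E[u|z]\|_2=O(\sigma)$, and (16) proves the claim.

Suppose that the conclusion of (b) fails. By (16), there is a subsequence with $Q_N\to Q\in\mathcal U$ and $\|\mathbb E[u|z]\|_2\le C\sigma$. For a smooth compactly supported vector field $k$, Cauchy–Schwarz gives

$$
\sigma^{-1}\big|\mathbb E[k(\Psi(z))^{\mathsf T}u]\big|\le C\|k(\Psi(z))\|_2.
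$$

We have $k(\Psi(z))=k(\theta)+\sigma Dk(\theta)u+O(\sigma^2|w|^2)$. Given $\theta$, the vector $u$ is centered with covariance $J^{-1}$. Passing to the limit yields

$$
\big|\mathbb E\operatorname{tr}(Dk\,J^{-1})\big|\le C\|k(\theta)\|_2,\qquad J=J(\theta|Q).
$$

Let $k$ be a scalar test function $\varphi$ times the $i$-th column of $J$. On $\Theta$, the trace is $\partial_i\varphi$ plus $\varphi$ times a bounded function. Hence $|\int f\,\partial_i\varphi|\le C\|\varphi\|_{L^2(f)}$. By the Riesz representation theorem, the distributional derivative $\partial_if$ equals $f$ times an element of $L^2(f)$. The prior thus has finite Fisher information, which proves (b).

### C. Part (c)

We construct an estimator within $O(\sigma^2)$ of the posterior mean in $L^2$, and then compute its risk.

*1) Boundary coordinates.* For each nonempty face $\Theta\cap\{h_i=0\}$, define near $\Theta$

$$
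\delta_i=\frac{h_i}{(\nabla h_i^{\mathsf T}J^{-1}\nabla h_i+h_i^2)^{1/2}},\qquad
v_i=J^{-1}\nabla\delta_i,\qquad\gamma_i=v_i^{\mathsf T}\nabla\delta_i.
$$

Extend $\delta_i$ and $v_i$ to smooth compactly supported functions. On $\Theta$, the function $\delta_i$ is comparable to the distance to face $i$. Since $\gamma_i=1$ on that face, $\gamma_i=1+O(\delta_i)$. Put

$$
x_i=\delta_i(\theta)/\sigma\ge0,\qquad t_i=\delta_i(\Psi(z))/\sigma,\qquad\zeta_i=\nabla\delta_i^{\mathsf T}u=v_i^{\mathsf T}S^{\mathsf T}w.
$$

Then $|t_i-x_i|+|\zeta_i|\le C|w|$ and $t_i-x_i=\zeta_i+O(\sigma|w|^2)$.

Let $r=\phi/\Phi$. We use the standard relations $r'(t)=-r(t)(t+r(t))$ and $t_+\le t+r(t)\le t_++1$. For $x\ge0$, define

$$
\chi(x,t)=\frac{r(t)}{r(t-x)}=\exp\Big(-\int_{t-x}^t(y+r(y))\,dy\Big).
$$

Direct differentiation shows that

$$
0<\chi\le1,\qquad\chi(0,t)=1,\qquad\partial_x\chi+(t-x)\chi=-r(t). \tag{18}
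$$

Write $\chi_i=\chi(x_i,t_i)$. The integral form gives $\chi_i\le\exp(-(x_i-C|w|)_+^2/2)$. Define

$$
\mathcal E_i=(1+|w|)^C\exp\big(-(x_i-C|w|)_+^2/4\big).
$$

The following quantities are $O(\mathcal E_i)$, even after multiplication by $1+x_i$: $\chi_i$, $\partial_x\chi_i$, and the values of $r,r',r''$ at any point of $[x_i-C|w|,\,x_i+C|w|]$.

The density is bounded and the faces meet transversally. Hence $\mathbb P[x_i\le y]\le C\sigma y$, and $\mathbb P[x_i\le y,\,x_j\le y]\le C\sigma^2y^2$ for $i\ne j$. Since $w$ is independent of $\theta$,

$$
\mathbb E\,\mathcal E_i^q=O(\sigma),\qquad\mathbb E(\mathcal E_i\mathcal E_j)^q=O(\sigma^2)\qquad(i\ne j,\ q=1,2). \tag{19}
$$

*2) The posterior mean.* By linear independence and a partition of unity, there are smooth vector fields $k_i$ with $k_i^{\mathsf T}\nabla\delta_l=\mathbf 1\{i=l\}$ on face $l$. Consider the bounded matrix field

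$$
F=J^{-1}-\sum_i\chi_iv_iv_i^{\mathsf T}+\sum_{i\ne j}\chi_i\chi_j\,(v_j^{\mathsf T}\nabla\delta_i)\,v_jk_i^{\mathsf T}.
$$

On face $l$ we have $\chi_l=\gamma_l=1$, and therefore

$$
F\nabla\delta_l=v_l-v_l-\sum_{j\ne l}\chi_j(v_j^{\mathsf T}\nabla\delta_l)v_j+\sum_{j\ne l}\chi_j(v_j^{\mathsf T}\nabla\delta_l)v_j=0.
$$

There is thus no flux through $\partial\Theta$, and (17) holds with $\nabla f$ taken inside $\Theta$. Its right side has $L^2$ norm $O(\sigma)$, because $\sqrt f$ is Lipschitz on $\Theta$.

The $t_i$ depend only on $z$ and stay fixed when the divergence is taken. Using (18) and $\gamma_i-1=O(\sigma x_i)$, we find

$$
\begin{aligned}
FS^{\mathsf T}w+\sigma\operatorname{div}F
&=u-\sum_i(\gamma_i\partial_x\chi_i+\zeta_i\chi_i)v_i+O\Big(\sigma+\sum_{i\ne j}\mathcal E_i\mathcal E_j\Big)\\
&=u+\sum_ir(t_i)v_i+O\Big(\sigma(1+|w|)^C+\sum_{i\ne j}\mathcal E_i\mathcal E_j\Big).
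\end{aligned}
$$

By (17) and (19), it follows that $\|\mathbb E[u+\sum_ir(t_i)v_i\mid z]\|_2=O(\sigma)$. Now define

$$
\hat\theta=\Psi(z)+\sigma\sum_ir(t_i)\,v_i(\Psi(z)).
$$

Its scaled error is $(\hat\theta-\theta)/\sigma=u+\sum_ir(t_i)v_i+O(\sigma(1+|w|)^C)$. Thus $\|\hat\theta-\mathbb E[\theta|z]\|_2=O(\sigma^2)$, and orthogonality gives

$$
D_N(Q)=\sigma^{-2}\mathbb E|\hat\theta-\theta|^2+O(\sigma^2). \tag{20}
$$

*3) The risk.* Expand the square in (20), using (15) for $\mathbb E|e|^2$. Products involving two different faces contribute $O(\sigma^2)$ by (19).

In the terms involving only face $i$, replace $e/\sigma$, $v_i(\Psi(z))$ and $t_i$ by $u$, $v_i(\theta)$ and $x_i+\zeta_i$. The pointwise error is $O(\sigma\mathcal E_i)$, so

$$
D_N(Q)=d(Q)+\sum_i\mathbb E\big[2v_i^{\mathsf T}u\,r(x_i+\zeta_i)+|v_i|^2r(x_i+\zeta_i)^2\big]+O(\sigma^2).
$$

Given $\theta$, the pair $(v_i^{\mathsf T}u,\zeta_i)$ is centered Gaussian, with covariance $|v_i|^2$ between its entries and $\operatorname{Var}\zeta_i=\gamma_i$. Gaussian integration by parts turns the $i$-th summand into

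$$
\mathbb E\big[|v_i|^2(2r'+r^2)(x_i+\sqrt{\gamma_i}\,g)\big],\qquad g\sim\mathcal N(0,1).
$$

Replacing $\gamma_i$ by $1$ costs $O(\sigma^2)$, by the same envelope bound with $g$ in place of $w$. The summand is therefore $\mathbb E[|v_i|^2\beta(\delta_i/\sigma)]+O(\sigma^2)$, where $\beta(x)=\mathbb E(2r'+r^2)(x+g)$ has Gaussian decay as $x\to\infty$.

Near any point of face $i$, the functions $\delta_l$ that vanish there can be completed to coordinates in which $\Theta$ is an orthant times a Euclidean space. Since $f$ is Lipschitz on $\Theta$, the image of $|v_i|^2f\,d\theta$ under $\delta_i$ has a density $m_i(y)=m_i(0)+O(y)$ for small $y\ge0$. By the coarea formula,

$$
m_i(0)=\int_{\text{face }i}\frac{f|v_i|^2}{|\nabla\delta_i|}\,d\mathcal H^{K-1}
=\int_{\text{face }i}f\,\frac{n^{\mathsf T}J^{-2}n}{\sqrt{n^{\mathsf T}J^{-1}n}}\,d\mathcal H^{K-1}.
$$

The summand thus equals $\sigma m_i(0)\int_0^\infty\beta+O(\sigma^2)$. Finally,

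$$
\int_0^\infty\beta(x)\,dx=\int_{\mathbb R}(2r'+r^2)\Phi\,dt=\int_{\mathbb R}(-2r\phi+r^2\Phi)\,dt=-\kappa.
$$

Summing over the faces proves (c). ∎

## Appendix C: Coding Bounds

### A. Information density

For $B_0\succeq0$, let $q_{B_0}$ be the density of $N$ independent $\mathcal{CN}(0,I+B_0)$ columns. Suppose a codeword $X$ with covariance $Q$ is sent, and put $\imath=\log(p(Y|X)/q_{B_0}(Y))$, where $p(Y|X)$ is the channel density.

Work in an eigenbasis of $B_0$. Let $\beta_l$ be its eigenvalues and $p_l$ the diagonal entries of $B(Q)$. The noise rows are independent and unitarily invariant, so each row of $HX$ may be rotated to a constant vector. Hence $\imath$ has the law of a sum of $N$ independent copies of

$$
\sum_l\Big[\log(1+\beta_l)+\frac{|\sqrt{p_l}+\omega_l|^2}{1+\beta_l}-|\omega_l|^2\Big],\qquad\omega_l\ \text{i.i.d. }\mathcal{CN}(0,1).
$$

For bounded $B_0$, this variable has bounded third absolute moment. Its mean and variance are

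$$
\begin{aligned}
\sum_l\Big[\log(1+\beta_l)+\frac{p_l-\beta_l}{1+\beta_l}\Big]&=R(Q)+O(\|B(Q)-B_0\|^2),\\
\sum_l\frac{2p_l+\beta_l^2}{(1+\beta_l)^2}&=V(Q)+O(\|B(Q)-B_0\|).
\end{aligned} \tag{21}
$$

### B. Proof of Lemma 6

A singular value decomposition of $HQ^{1/2}$ reduces the problem to coding over $Y=\Lambda U+\Omega$, with $U\in\mathbb C^{M\times N}$ and $UU^{\mathsf H}=NI$. Here outputs consisting only of noise have been added or removed. The $M\times M$ diagonal matrix $\Lambda\succeq0$ is bounded, and its largest entry is bounded away from zero. Define $\imath(U;Y)$ using $B_0=\Lambda^2$.

*1) Pairwise bound.* Let $\bar U$ be uniform on $\{UU^{\mathsf H}=NI\}$. We claim that, whenever $\|\Lambda Y\|\ge c\sqrt N$,

$$
\mathbb P[\imath(\bar U;Y)\ge t]\le Ce^{-t}/\sqrt N\qquad\text{for all }t. \tag{22}
$$

Fix such a $Y$, and let $\tilde U$ have i.i.d. $\mathcal{CN}(0,1)$ entries. Tilting its law by $e^{\imath(\tilde U;Y)}$ gives the Gaussian posterior. This is the law of $U_0+\Sigma^{1/2}E$, where $U_0$ is deterministic, $\Sigma=(I+\Lambda^2)^{-1}$, and $E$ has i.i.d. $\mathcal{CN}(0,1)$ entries.

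Under the tilted law, consider the pair $(\tilde U\tilde U^{\mathsf H},\operatorname{Re}\operatorname{tr}Y^{\mathsf H}\Lambda\tilde U)$. Evaluate its characteristic function at $(F,\tau)$, with $F$ Hermitian and $\tau$ real. Put $\tilde F=\Sigma^{1/2}F\Sigma^{1/2}$ and $W=\Sigma^{1/2}(2FU_0+\tau\Lambda Y)$. A Gaussian integral shows that the modulus is

$$
\frac{\exp\big(-\frac14\operatorname{tr}W^{\mathsf H}(I+\tilde F^2)^{-1}W\big)}{\det(I+\tilde F^2)^{N/2}}
\le(1+\|\tilde F\|^2)^{-N/2}\exp\Big(-\frac{\|W\|^2}{4(1+\|\tilde F\|^2)}\Big).
$$

The matrix $W$ is affine in $\tau$, with slope of norm at least $c\sqrt N$. Integration over $\tau$ therefore leaves at most $CN^{-1/2}(1+\|\tilde F\|^2)^{-(N-1)/2}$. Integration over the $M^2$ real coordinates of $F$ gives $CN^{-(M^2+1)/2}$. By Fourier inversion, this bounds the density of the pair.

Up to a function of $Y$, we have $\imath=2\operatorname{Re}\operatorname{tr}Y^{\mathsf H}\Lambda\tilde U-\operatorname{tr}\Lambda^2\tilde U\tilde U^{\mathsf H}$. The same density bound thus holds for $(\tilde U\tilde U^{\mathsf H},\imath)$. Undoing the tilt, we get for any ball $\mathcal B$ of Hermitian matrices

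$$
\mathbb P[\tilde U\tilde U^{\mathsf H}\in\mathcal B,\ \imath>t]\le C\operatorname{vol}(\mathcal B)\,N^{-(M^2+1)/2}e^{-t}. \tag{23}
$$

The complex Wishart density of $\tilde U\tilde U^{\mathsf H}$ at $NI$ is a constant times

$$
\prod_{l=1}^M\frac{N^{N-M}e^{-N}}{(N-l)!},
$$

which is at least $cN^{-M^2/2}$ by Stirling's formula. As $\mathcal B$ shrinks to $NI$, polar decomposition shows that the conditional law of $\tilde U$ converges weakly to that of $\bar U$. The set $\{\imath>t\}$ is open, so (23) gives (22) for the event $\{\imath>t\}$. Replacing $t$ by $t-1$ proves the claim.

*2) Random coding.* Set

$$
t=NR(Q)+\sqrt{NV(Q)}\,\Phi^{-1}(\varepsilon)-A,\qquad M_N=\lfloor\sqrt N e^t\rfloor.
$$

Draw $2M_N$ independent copies of $\bar U$ and use maximum-likelihood decoding. For every codeword, (21) and the Berry–Esseen theorem give $\mathbb P[\imath\le t]\le\varepsilon-(cA-C)/\sqrt N$ for large $N$. Chebyshev's inequality, applied to the strongest row, gives $\mathbb P[\|\Lambda Y\|<c\sqrt N]=O(1/N)$ for small enough $c$.

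Given the codebook, let $\pi_m$ be the probability that message $m$ is decoded incorrectly while neither of these two events occurs. By Berry–Esseen, $\imath$ falls in any unit interval with probability $O(N^{-1/2})$. The union bound and (22) then give

$$
\mathbb E\pi_m\le\frac{CM_N}{\sqrt N}\,\mathbb E\big[e^{-\imath}\mathbf 1\{\imath>t\}\big]\le\frac{CM_Ne^{-t}}N\le\frac C{\sqrt N}.
$$

Some codebook therefore has at least $M_N$ codewords with $\pi_m\le2C/\sqrt N$. Keep only these. The constants do not depend on $A$, so a large fixed $A$ makes the maximal error probability at most $\varepsilon$. ∎

### C. Proof of Lemma 7

For (9), fix any $Q^\star\in\mathcal Q$. Partition the Hermitian $L\times L$ matrices into cubes of side $\sigma$, indexed by $j\in\mathbb Z^{L^2}$, with cube $0$ centered at $B(Q^\star)$. In each cube that contains some $B(Q(m))$, choose one such matrix $B_j$. Put

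$$
q=c_1\sum_je^{-|j|}q_{B_j},\qquad c_1^{-1}=\sum_{j\in\mathbb Z^{L^2}}e^{-|j|},
$$

where the first sum runs over the occupied cubes. Then $\int q\le1$.

Consider a codeword with covariance $Q$ such that $B(Q)$ lies in cube $j$. We have

$$
|j|=\sqrt N\|B(Q)-B(Q^\star)\|+O(1)=O(\sqrt N).
$$

Its log-likelihood ratio $\imath_q$ against $q$ exceeds the one against $q_{B_j}$ by at most $|j|+O(1)$. By (21) and Chebyshev's inequality, with probability at least $\varepsilon+\sigma$,

$$
\imath_q\le NR(Q)+C\sqrt N. \tag{24}
$$

If $B(Q^\star)\ne0$, we also have, with probability at least $\varepsilon+\sigma$,

$$
\imath_q\le NR(Q)+\sqrt{NV(Q^\star)}\,\Phi^{-1}(\varepsilon)+C(1+|j|). \tag{25}
$$

Indeed, when $\|B(Q)-B(Q^\star)\|\le\frac12\|B(Q^\star)\|$, the variance in (21) is bounded away from zero and equals $V(Q^\star)+O(\sigma(1+|j|))$. Berry–Esseen then gives (25). Otherwise $|j|\ge c\sqrt N$, and (25) follows from (24).

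Under the additional hypothesis of the lemma, $NR(Q)\le NR_N-c|j|^2+O(1)$. The quadratic term absorbs $C|j|$ in (25). We thus obtain a single threshold $t$ with $\mathbb P[\imath_q\le t]\ge\varepsilon+\sigma$ for all codewords. It is

$$
t=N\max_mR(Q(m))+O(\sqrt N)
$$

in general, and $t=NR_N+\sqrt{NV(Q^\star)}\,\Phi^{-1}(\varepsilon)+O(1)$ under the additional hypothesis.

Since the decoding sets are disjoint,

$$
1-\varepsilon\le\max_m\mathbb P[\imath_q>t\mid X(m)]+\frac{e^t}{M_N}\le1-\varepsilon-\sigma+\frac{e^t}{M_N}.
$$

Hence $\log M_N\le t+\frac12\log N$, which proves both bounds. ∎

## Appendix D: Proof of Proposition 1

Let $\nu=\sin\theta-1$ modulo $2$, represented in $(-1,1]$. As a function of $\nu$, the matrix $G$ is a smooth embedding of a circle, since one of its entries is $-e^{\mathrm i\pi\nu}$. Both endfire directions correspond to $\nu=0$. We have

$$
|\theta'(\nu)|\le|\nu|^{-1/2},\qquad\theta(\nu)=-\tfrac\pi2\operatorname{sign}\nu+o(1)\quad(\nu\to0).
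$$

By (12), the density of $\nu$ is asymptotic to $c_0(2|\nu|)^{(a-1)/2}$ at zero, and is at most $C|\nu|^{(a-1)/2}$ everywhere.

*1) The case $a>3$.* If $\nu'$ is within circular distance $|\nu|/2$ of $\nu$, use the derivative bound. Otherwise use $|\theta-\theta'|\le\pi$. This proves (4) with $\mu=C/|\nu|$, which is square integrable when $a>3$. Hence (UI) holds.

*2) Lower bound.* Let $Q_N\to Q$. Estimates may be restricted to $[-\pi/2,\pi/2]$, so the loss is bounded. Keep only the parameters $\nu=\sigma h$ with $|h|\le A$.

On this set, $N^p$ times the prior measure converges in total variation to $c_0(2|h|)^{(a-1)/2}dh$. The centered and scaled observation converges in total variation, uniformly in $h$, to a linear Gaussian model with sufficient statistic $\sqrt{j(Q)}\,h+g$, where $g\sim\mathcal N(0,1)$. The quantity to be estimated converges to $-\frac\pi2\operatorname{sign}h$.

Let $q_+$ and $q_-$ be the unnormalized densities of the statistic for the two signs of $h$. The Bayes risk of the limiting problem is $\pi^2\int q_+q_-/(q_++q_-)$. Letting $A\to\infty$ by monotone convergence and rescaling $h$ gives

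$$
\liminf N^{p-1}D_N(Q_N)\ge c_a\,j(Q)^{-p}, \tag{26}
$$

with value $\infty$ if $j(Q)=0$.

For $a<3$ we have $p<1$. Compactness of $\mathcal Q$ and (26) then give $N\xi_N\to\infty$ for all schemes, and (UI) fails by Lemma 2.

For $a=3$, apply the same localization to the loss $\mathbf 1\{|\check\theta_N-\theta|\ge1\}$. The two limiting values are more than $2$ apart and $\int\min(q_+,q_-)>0$. Hence $\mathbb P[|\check\theta_N-\theta|\ge1]\ge c/N$ for every estimator. Under (UI) this probability would be $o(1/N)$, so (UI) fails.

*3) Upper bound for $a<3$.* Fix $Q\succ0$ and write $j=j(Q)$. Let $\hat\nu$ be the least-squares estimate on the circle. Its circular distance from $\nu$ is at most $C\sigma|w|$.

Put $h=\sqrt j\,\nu/\sigma$ and $y=\sqrt j\,\hat\nu/\sigma$. For fixed $h$ and $w$, the first-order condition for $\hat\nu$ gives $y\to h+g$. Here $g\sim\mathcal N(0,1)$ is the component of $w$ along the curve at $\nu=0$. Use the estimator

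$$
\hat\theta=\theta(\hat\nu)\,|\tau(y)|,\qquad\tau(y)=\frac{\psi(y)-\psi(-y)}{\psi(y)+\psi(-y)},
$$

with $\hat\theta=0$ if $\hat\nu=0$. It converges to $-\frac\pi2\tau(h+g)$, the Bayes estimator of the limiting problem.

To pass to the limit in the risk, note that $\psi$ is increasing and $\psi(-|y|)\le\psi(0)e^{-y^2/2}$. Thus $1-|\tau(y)|\le2e^{-y^2/2}$. On the event $C\sigma|w|\le|\nu|/2$, we have $|y|\ge|h|/2$ and $|\theta(\hat\nu)-\theta|\le C\sigma|w||\nu|^{-1/2}$. The complementary event has probability at most $Ce^{-ch^2}$. The risk given $\nu$ is therefore at most

$$
Ce^{-ch^2}+\frac{C}{N|\nu|}.
$$

Since $a>1$, the second term has prior mean $O(1/N)=o(N^{-p})$. Dominated convergence applies to the risk truncated at the first term. It gives

$$
\limsup N^{p-1}D_N(Q)\le c_a\,j(Q)^{-p}. \tag{27}
$$

*4) Trade-off.* By (26), every limit point of codeword covariances of admissible schemes is feasible in (13). The converse then follows from (9). For achievability, mix a maximizer of (13) with a small weight of $(P/M)I$, apply (27) and Lemma 6, and let the weight and the error probability tend to zero slowly. ∎
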